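# Interactive Effects Panel Data Models with General Factors, General Regressors and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Su, Westerlund and Yang estimate the slope in an interactive effects model whose factors and regressors are of unknown order. Their limit theorem requires strict exogeneity, ties $N$ to $T$, and contains a bias. This paper proposes an estimator that lets the errors feed back into the regressors in any way, however persistent the regressors are. If the cross-section splits into two independent halves and the instruments are relevant, the estimator is equivalent to a correctly centred oracle that knows the factors and loadings. The weakest factor need only dominate the errors in spectral norm, and $N/T$ is otherwise free. Under strict exogeneity the variance is that of the earlier theorem. In a Gaussian model we also find the price of feedback. The information about the slope is the part of the regressor's impulse responses that the factors cannot fit, and our estimator attains it up to a trimming term. For a random walk with individual effects the slope is not point identified.

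## 1 Introduction

Interactive effects are a standard way to let unobserved heterogeneity in a panel regression change over time, and the least squares estimator of Bai (2009) is the usual way to control for them. Peng, Su, Westerlund and Yang (2021), henceforth PSWY, extended this approach to factors and regressors of unknown order. Their Theorem 3.1 states that an iterated principal components estimator satisfies

$$\sqrt{NT}D_T^{-1}(\hat\beta_{IPC}-\beta^0)\to_D MN\big(B_0^{-1}(\sqrt{\rho_1}A_1+\sqrt{\rho_2}A_2),\,B_0^{-1}\Omega_0B_0^{-1}\big),\tag{1.1}$$

provided that the errors are independent of the regressors at all leads and lags, and that

$$N/T^{\nu_G}\to\rho_1<\infty,\qquad T^{2-\nu_G}/N\to\rho_2<\infty.\tag{1.2}$$

Here $D_T$ normalizes the regressors and $T^{\nu_G}$ is the order of the sum of squares of the weakest factor. We improve on this theorem in three ways.

The first contribution is to allow feedback, which is most damaging when the regressors are persistent. Let the errors be independent standard normal, $x_{i,t}=\varepsilon_{i,0}+\dots+\varepsilon_{i,t-1}$ and $f_t=t$. The score behind (1.1) then has mean $-(N-1)(\mathbf 1'P_F\mathbf 1-1)/2\sim-3NT/8$, where $P_F$ projects on the trend, while its normalization is only $\sqrt NT$. Our estimator is correctly centred without a model for either the feedback or the persistence. In this example it converges at the rate $\sqrt NT$.

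The second contribution is to remove (1.2) and the bias. Multiplying the two conditions in (1.2) shows that they force $\nu_G\ge1$, so (1.1) does not cover the factors that PSWY call signal-weak. With independent halves we need only $\nu_G>0$ and $T^{1-\nu_G}/N\to0$, together with a decay condition if the errors are serially correlated. The factors need not form groups or satisfy orthogonality conditions.

The third contribution is to show what feedback costs. We derive a power bound in a Gaussian model and give feasible instruments that attain it, apart from a term due to trimming the end of the sample.

The closest earlier results on feedback are more specialized. Moon and Weidner (2017) correct the bias of least squares with non-trending predetermined regressors, strong factors and $N$ proportional to $T$. Bai, Kao and Ng (2009) treat endogenous regressors with exact unit roots. Westerlund, Karabiyik and Narayan (2017) use recursive detrending to test for predictability with general predictors and strong factors. Juodis and Sarafidis (2022) obtain bias-free inference for any $T$ from user-supplied weights, but do not aim at the oracle variance. Liao, Mei and Shi (2024) cover the whole range from stationarity to local explosiveness with additive effects and bounded $N/T$, and leave interactive effects open. Under strict exogeneity, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow even undetectable factors, at the cost of wider intervals than the oracle's.

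Several ingredients are borrowed. Our oracle uses the forward deviations of Arellano and Bover (1995), in the leave-out form that Mikusheva, Sølvsten and Jing (2025) develop for observed controls. Our efficient instruments follow Chamberlain (1992). Instrumenting one noisy measurement of a factor structure by another is an old device; see Holtz-Eakin, Newey and Rosen (1988) and Kaddoura (2026). Our residual has the form of the generalized Nyström approximation (Nakatsukasa, 2020), and sample splitting in low-rank models is used by Chernozhukov, Hansen, Liao and Zhu (2023).

Section 2 describes the estimator, Section 3 gives the assumptions and results, and Section 4 concludes. Proofs are in the appendix.

## 2 Model and estimation procedure

The model is $y_{i,t}=x_{i,t}'\beta^0+\gamma_i'f_t+\varepsilon_{i,t}$. In $N\times T$ matrices,

$$Y=X(\beta^0)+L+E,\qquad X(b)=\sum_{k=1}^db_kX_k,\qquad L=\Gamma F'.$$

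The rank $r$ of $L$ is unknown, $1\le r\le d_{max}$, and $d$ and $d_{max}$ are fixed. Write $Y(b)=Y-X(b)$.

We consider two cases. In **case S** the regressors are strictly exogenous and the errors may be serially correlated. In **case P** the regressors are predetermined and the errors are martingale differences. The user supplies $N\times T$ instruments $Q_1,\dots,Q_d$ with the same exogeneity property, for example $Q_k=X_k$.

Divide the units into two halves, and let a subscript $a\in\{1,2\}$ select the rows of half $a$. Choose disjoint sets of periods $\mathcal T_1,\mathcal T_2$ and a last usable period $T_0$, with $T_0=T$ in case S. Put $\mathcal T=\{t\in\mathcal T_1\cup\mathcal T_2:t\le T_0\}$.

The *window* of $t\in\mathcal T_c$ is $\mathcal T_c$ in case S and $\{\tau\in\mathcal T_c:\tau\ge t\}$ in case P. For a matrix $W$ with $T$ rows, $W_{[t]}$ keeps the rows in the window of $t$, and $W_{(t)}$ keeps the rows in the opposite set $\mathcal T_{3-c}$. All other rows are set to zero.

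**Step 1 (Initial estimation).** In each half, minimize the sum of squares of $Y_a(b)-\tilde L$ over $b$ and over $\tilde L$ of rank at most $d_{max}$. Call the slope $\tilde\beta_a$. Let $\hat r_a$ be the number of singular values of $Y_a(\tilde\beta_a)$ above a threshold $\bar\sigma$, and let $\hat V_a$ hold the corresponding right singular vectors.

**Step 2 (Removal of the factors).** For half $a$, take $W=\hat V_{3-a}$ from the other half. For $t\in\mathcal T$, let $y_t(b)$ be column $t$ of $Y_a(b)$ and compute

$$\Lambda_t=Y_a(b)W_{[t]},\qquad Z_t=Y_a(b)W_{(t)},\qquad e_t(b)=y_t(b)-\Lambda_t(Z_t'\Lambda_t)^{-1}Z_t'y_t(b).$$

Collect the residuals of both halves in an $N\times T$ matrix $e(b)$, with zero columns outside $\mathcal T$.

**Step 3 (Estimation of $\beta^0$).** Let $m(b)$ have elements $m_k(b)=\operatorname{tr}Q_k'e(b)$, and put $\hat J=-\partial m(\tilde\beta_1)/\partial b'$. The estimator $\hat\beta$ is the limit of the iteration $b\mapsto b+\hat J^{-1}m(b)$ started at $\tilde\beta_1$.

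**Remark 2.1.** Both $\Lambda_t$ and $Z_t$ estimate the loadings. In case P, the noise in $\Lambda_t$ at $b=\beta^0$ comes from errors dated $t$ or later, so it is uncorrelated with the instrument at $t$. Using $Z_t$ as an instrument for $\Lambda_t$, and taking $W$ from other units, ensures that no error is multiplied by itself in the leading terms.

**Remark 2.2.** A convenient choice is the following *random split*. The units are grouped in clusters, possibly singletons, and each cluster is sent to a half by a fair coin. The time axis is cut, with a uniformly drawn offset, into blocks of $\ell$ periods separated by gaps of $\ell_0$ periods. Each block is sent to $\mathcal T_1$ or $\mathcal T_2$ by a fair coin. In case P we take $\ell=1$ and $\ell_0=0$.

## 3 Assumptions and asymptotic results

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\langle A,B\rangle=\operatorname{tr}A'B$, and $M_A$ for the projection off the columns of $A$. Limits are taken as $N,T\to\infty$, and w.p.a.1 means with probability approaching one. Generic positive constants are denoted by $c_0$ and $C$.

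Let $L=USV'$ be the singular value decomposition, with rows $u_i'$ of $U$ and $v_t'$ of $V$. Let $s$ be the smallest of the $r$ nonzero singular values, and put $\omega=\sqrt N+\sqrt T$.

We condition on $L$, on any other common shocks, and on the split. The results hold along arbitrary sequences of designs. They therefore apply to random factors and loadings whenever the assumptions hold conditionally on events of arbitrarily high probability.

**Assumption 1 (Factors and regressors).**

(a) $\bar\sigma/\omega\to\infty$ and $\bar\sigma/s\to0$.

(b) For some nonrandom nonsingular $D$, either $X(D\theta)=X^\circ(\theta)+K(\theta)L$ for all $\theta$, or $X(D\theta)=X^\circ(\theta)+LK(\theta)$ for all $\theta$. Here $X^\circ(\theta)=\sum_k\theta_kX_k^\circ$ with $\|X_k^\circ\|=O_P(1)$, and $K(\theta)=\sum_k\theta_kK_k$ is nonrandom with $\|K_k\|_2\le\kappa$ and $\kappa\omega\to0$.

(c) The smallest eigenvalues of $U_a'U_a$, $V'V_{[t]}$ and $V'V_{(t)}$ are at least $c_0$, for $a=1,2$ and $t\in\mathcal T$.

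Part (a) can be met whenever $s/\omega\to\infty$. If this ratio grows like a power of $\min\{N,T\}$, one may take $\bar\sigma=\omega\ln\min\{N,T\}$. In PSWY, $s^2\ge c_0NT^{\nu_G}$, so $\nu_G>0$ and $T^{1-\nu_G}/N\to0$ suffice.

The setting of PSWY corresponds to $K=0$ and $D=D_T/\sqrt{NT}$ in part (b). The user need not know $D$. The term $K$ lets the regressors inherit arbitrarily strong trends from the factors, as a lagged dependent variable does.

**Assumption 2 (Identification).** W.p.a.1, $\|X_a(D\theta)-L_a+\tilde L\|\ge c_0\|\theta\|$ for $a=1,2$, all $\theta$ and all $\tilde L$ of rank at most $d_{max}$.

This follows from Assumption 2 of PSWY applied to each half, by projecting off $\Gamma_a$ and the row space of $\tilde L$.

**Assumption 3 (Errors and instruments).** $\|E\|_2=O_P(\omega)$ and $\|Q_k\|=O_P(1)$. For each $a$ there is a filtration $(\mathcal F_{a,t})$ such that column $t$ of each $X_k$ and of each $Q_{k,a}$ is $\mathcal F_{a,t-1}$-measurable. In addition:

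(S) In case S, $\mathcal F_{a,t}=\mathcal F_{a,0}$ for all $t$. The matrix $E_a$ is independent of $\mathcal F_{a,0}$, has mean zero, and satisfies $\|\operatorname{Var}(\operatorname{vec}E_a)\|_2\le C$.

(P) In case P, the columns $\varepsilon_t$ of $E_a$ are martingale differences for $(\mathcal F_{a,t})$, and $\|\mathbb E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{a,t-1})\|_2\le C$.

The bound on $Q_k$ is a normalization, since $\hat\beta$ is invariant to nonsingular recombinations of the instruments.

We call the halves *separated* if, for each $a$, the data of the other half are $\mathcal F_{a,0}$-measurable. Independent halves are separated, and the instruments of one half may then be learned from the other. Cross-sectional correlation and cross-unit feedback remain possible within a half.

Put $\eta=\omega/s+\kappa\omega$, which tends to zero.

**Lemma 3.1 (Initial estimators).** *Under Assumptions 1–3, $D^{-1}(\tilde\beta_a-\beta^0)=O_P(\omega)$, $P(\hat r_a=r)\to1$, and $\|M_{\hat V_a}V\|=O_P(\eta)$.*

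We next define the oracle. Let $M^0=\operatorname{diag}(M_{\Gamma_1},M_{\Gamma_2})$ and $P^0=I_N-M^0$. Let $R^0$ be the $T\times T$ matrix whose column $t\in\mathcal T$ is

$$\iota_t-V_{[t]}\phi_t^0,\qquad\phi_t^0=(V'V_{[t]})^{-1}v_t,$$

and whose other columns are zero. Here $\iota_t$ is the $t$-th unit vector. Multiplication by $R^0$ replaces each observation by its residual from a regression on the true factors over its window. The oracle solves $\langle Q_k,M^0Y(b)R^0\rangle=0$ for $k=1,\dots,d$. Its normalized error is $J^{-1}m^0$, where

$$J_{kl}=\langle Q_k,M^0X_l^\circ R^0\rangle,\qquad m_k^0=\langle Q_k,M^0ER^0\rangle.$$

The weight that $m^0$ puts on the error $\varepsilon_t$ of half $a$ is $\mathcal F_{a,t-1}$-measurable. The oracle score is therefore correctly centred under any feedback.

**Assumption 4 (Relevance).** $\|J^{-1}\|=O_P(1)$.

In case P, set $\varrho=\sqrt N$. In case S, let $\varrho^2$ be the supremum of $\mathbb E(p'E_a'E_aw)^2$ over $a$ and over unit vectors $p$ and $w$ supported on $\mathcal T_1$ and $\mathcal T_2$, respectively.

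**Theorem 3.1 (Oracle expansion).** *Let Assumptions 1–3 hold. Put $\delta=\eta+\varrho/s$ if the halves are separated, and $\delta=\eta\omega$ otherwise. Then $m^0=O_P(1)$ and*

$$m(\beta^0)=m^0+O_P(\delta).$$

*If Assumption 4 also holds, the iteration in Step 3 converges w.p.a.1, and*

$$D^{-1}(\hat\beta-\beta^0)=J^{-1}m^0+O_P(\delta).$$

In case P with separated halves, $\delta\le2\eta\to0$, so no further rate condition is needed. If the halves are not separated and $K=0$, then $\delta\to0$ whenever $\rho_1=\rho_2=0$. The blessing of trending factors found by PSWY thus extends to feedback.

In case S, suppose that the units are independent and that each row $E_{i\cdot}$ of $E$ satisfies $\mathbb E(E_{i\cdot}p)^4\le C\|p\|^4$. Then $p'E_a'E_aw$ has variance at most $CN$. Bounding its mean by row sums gives, for the random split,

$$\varrho\le C\sqrt N+N\max_{i,t}\sum_{|\tau-t|>\ell_0}|\mathbb E\varepsilon_{i,t}\varepsilon_{i,\tau}|.\tag{3.1}$$

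The last term vanishes for moving average errors of order at most $\ell_0$. Under geometric decay it is negligible once $\ell_0$ is a large enough multiple of $\ln N$.

To compare with (1.1), we show that a random split loses no information.

**Assumption 5 (No dominant unit or period).** The split is that of Remark 2.2, with $\ell_0/\ell\to0$. The sum of $\|v_t\|^2$ over $\ell$ consecutive periods tends to zero uniformly. The submatrices of $U$ and $X_k^\circ$ belonging to a cluster have norm $o_P(1)$, uniformly over clusters. In case P, $\lambda_{min}(\sum_{t\ge T_0}v_tv_t')\ge c_0$.

**Corollary 3.1 (The PSWY limit without bias).** *Consider case S with $K=0$, $D=D_T/\sqrt{NT}$, $Q_k=X_k^\circ$ and $s^2\ge c_0NT^{\nu_G}$. Let Assumptions 1(a), 1(b), 3 and 5 hold, together with the PSWY condition that, w.p.a.1,*

$$\|M_\Gamma X^\circ(\theta)M_{\tilde F}\|\ge c_0\|\theta\|\quad\text{for all }\theta\text{ and all }T\times d_{max}\text{ matrices }\tilde F.\tag{3.2}$$

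*Suppose either that the halves are separated and $\varrho/s\to0$, or that $\rho_1=\rho_2=0$. Then*

$$\sqrt{NT}D_T^{-1}(\hat\beta-\beta^0)=(J^*)^{-1}m^*+o_P(1),$$

*where $J^*_{kl}=\langle X_k^\circ,M_\Gamma X_l^\circ M_F\rangle$ and $m_k^*=\langle X_k^\circ,M_\Gamma EM_F\rangle$. If only (1.2) holds, the remainder is $O_P(1)$.*

The matrix $J^*$ is the $B(F^0)$ of PSWY, and $m^*$ is the score in their Assumption 7. Under their limit conditions on these two quantities, we obtain (1.1) with the same variance and zero mean.

**Remark 3.1.** The corollary does not contain every case of (1.1). We add Assumption 5, and we bound the largest eigenvalue of the error covariance matrix rather than its average absolute row sum. Also, if the halves cannot be separated and $\rho_1+\rho_2>0$, we recover the rate in (1.1) but do not derive a limit law.

We now prove a central limit theorem and give feasible inference. Call a sequence *predictable* if its $t$-th term is $\mathcal F_{a,t-1}$-measurable for the half concerned.

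**Assumption 6 (Independent units).**

(a) The halves are separated, $\varrho/s\to0$, and $\max_i\|u_i\|\to0$.

(b) $\|Q_k-\bar Q_k\|=o_P(1)$, where $\bar Q_k$ has predictable columns and rows $\bar q_{k,i}'$. The tuples $(\bar q_{1,i},\dots,\bar q_{d,i},E_{i\cdot})$ are independent over $i$. Moreover, $\sum_i\mathbb E\|\bar q_{k,i}\|^2\le C$ and $\sum_i\mathbb E\|\bar q_{k,i}\|^4\to0$.

(c) $\mathbb E(\sum_tp_t\varepsilon_{i,t})^4\le C\,\mathbb E(\sum_tp_t^2)^2$ for all predictable scalars $p_t$.

(d) $\lambda_{min}(\Omega)\ge c_0$, where $\Omega=\sum_i\mathbb E\psi_i\psi_i'$, $\psi_{k,i}=(Q_k^*R^{0\prime}E')_{ii}$ and $Q_k^*=\bar Q_k-P^0\mathbb E\bar Q_k$.

In case P, part (c) follows from Rosenthal's martingale inequality if the errors have bounded conditional fourth moments.

Let $q_{k,t}$ be column $t$ of $Q_{k,a}$ for the half containing unit $i$. Define $\hat\psi_{k,i}(b)=\sum_{t\in\mathcal T}(M_{Z_t}q_{k,t})_i\,e_{i,t}(b)$ and $\hat\Omega(b)=\sum_i\hat\psi_i(b)\hat\psi_i(b)'$.

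**Theorem 3.2 (Inference).** *Under Assumptions 1–3 and 6,*

$$m(\beta^0)'\hat\Omega(\beta^0)^{-1}m(\beta^0)\to_D\chi^2(d).$$

*Suppose also that Assumption 4 holds and that $J-\bar J=o_P(1)$ for a nonrandom sequence $\bar J$. Then, for any nonzero $\lambda$,*

$$\frac{\lambda'(\hat\beta-\beta^0)}{(\lambda'\hat J^{-1}\hat\Omega(\hat\beta)\hat J^{-1\prime}\lambda)^{1/2}}\to_DN(0,1).$$

The first test does not require Assumption 4. Neither statistic requires the order of any factor or regressor to be known.

It remains to ask when relevant instruments exist under feedback, and how good they can be. We answer this in the following **Gaussian model** for case P.

Let $d=1$ and let the units be independent and identically distributed. Let $(x_{i,1},\dots,x_{i,T})'=A\xi_i$, where $A$ is nonsingular and lower triangular. Column $j$ of $A$ is the impulse response to the innovation $\xi_{i,j}$. The vectors $\xi_i$, $E_{i\cdot}'$ and $\gamma_i$ are jointly normal, each with mean zero and identity covariance. The errors are uncorrelated with $\gamma_i$, and $\|\operatorname{Cov}(\gamma_i,\xi_i)\|\to0$. Finally, $\operatorname{Cov}(\varepsilon_{i,t},\xi_{i,j})=0$ for $j\le t$. The covariances for $j>t$ are the feedback, and they are unrestricted.

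We maintain Assumptions 1(a) and 5 with singleton clusters. We also suppose that the $d_{max}$ largest eigenvalues of $AA'$ sum to at most $(1-c_0)\|A\|^2$, and that the following limits exist:

$$\mathcal I=\lim\frac1{\|A\|^2}\sum_{j=1}^T\min_\pi\sum_{t\ge j}(A_{tj}-f_t'\pi)^2,\qquad\zeta=\lim\frac1{\|A\|^2}\sum_{t>T_0}\mathbb Ex_{i,t}^2.$$

Thus $\mathcal I$ is the share of the impulse responses that the factors cannot fit, and $\zeta$ is the share of the regressor's variation that is trimmed. The rate in (1.1) is here $\sqrt N\|A\|$.

For the instrument, let $R^W$ be $R^0$ with $W$ in place of $V$. For each $t\in\mathcal T$, regress column $t$ of $X_{3-a}R^W$ on $x_{i,t}$ and its first $\min\{p,t\}-1$ lags, across the units of half $3-a$. The instrument for half $a$ is the prediction from this regression.

**Theorem 3.3 (The price of feedback).** *The following hold in the Gaussian model.*

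*(a) Suppose that a test of $\beta=\beta^0$ has asymptotic level $\alpha$ along every sequence of laws in the model. Against the slope $\beta^0+\mu/(\sqrt N\|A\|)$, $\mu>0$, with independent innovations, errors and loadings, its asymptotic power is at most $\Phi(\mu\sqrt{\mathcal I+\zeta}-z_{1-\alpha})$. This is so even if $A$ and $F$ are known.*

*(b) Let $x_{i,t}$ be an autoregression of order $p$ with arbitrary time-varying coefficients. Suppose that $(p+\ln T)/N\to0$ and $\mathcal I>\zeta$. With the instrument above and any feedback, both conclusions of Theorem 3.2 hold, and*

$$\sqrt{N\mathcal I_N}\,\|A\|(\hat\beta-\beta^0)\to_DN(0,1),$$

*where $\mathcal I_N\ge\mathcal I-\zeta-o_P(1)$ depends only on $A$, $F$, $T_0$ and the split.*

*(c) Let $x_{i,t}$ be a random walk and $f_t=1$. For all $N$ and $T\ge2$, two laws in the model with slopes $\beta^0\pm1/T$ give the same distribution of the data.*

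The one-sided $t$-test in (b) has local power at least $\Phi(\mu\sqrt{\mathcal I-\zeta}-z_{1-\alpha})$, so (a) and (b) differ only through $\zeta$. If $T/N\to0$, we may take $p=T$, and the autoregressive form is no restriction.

Often $\zeta$ can be made arbitrarily small by taking $T_0/T$ close to one. This is so with polynomial trend factors and a regressor whose variance grows polynomially. In that case, and under the conditions of (b) on $p$ and $T$, the rate in (1.1) is attainable uniformly over the feedback if and only if $\mathcal I>0$.

**Remark 3.2.** For $j\le T_0$, the $j$-th minimum in $\mathcal I$ is at least $\|A\iota_j\|^2-C\|V'A\iota_j\|^2$. Hence $\mathcal I\ge1-\zeta$ whenever $\|A\|_2/\|A\|\to0$. This covers stationary and mildly integrated autoregressions, for which feedback costs nothing beyond the trimming. For a random walk, $\mathcal I>0$ if $f_t=t$, whereas $\mathcal I=0$ if the factors include a constant.

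**Remark 3.3.** Lagged levels are known to be weak instruments near a unit root (Blundell and Bond, 1998). Part (c) shows that under unrestricted feedback no other method does better. If $T=O(N)$, Lemma 3.1 gives an error of order $1/T$, which is therefore the minimax order in that design. Faster rates, such as those of Liao, Mei and Shi (2024), must rest on further restrictions.

## 4 Conclusion

Centred normal inference with factors and regressors of unknown order does not require strict exogeneity. With two independent halves it also does not require (1.2), and it extends to factors only slightly stronger than the noise. What matters under feedback is whether the factors can mimic the impulse responses of the regressors. We have kept the factors exogenous, and we have not treated feedback and serial correlation together.

## Appendix

### A.1 Notation

A *cell* is a pair consisting of a half $a$ and a set $\mathcal T_c$. Within a cell we drop the subscript $a$, so that $U$ means $U_a$. We let $Q$ be one instrument, with columns $q_t$ and entries $q_{jt}$. The columns of $Q$, $Q^*$, $e$ and $R^0$ outside $\mathcal T\cap\mathcal T_c$ are set to zero. The matrices $Z=Z_t$ and $g=EW_{(t)}$ do not depend on $t$ within a cell. We write $e(\theta)$ and $m(\theta)$ for the values at $b=\beta^0+D\theta$.

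In both cases, Assumption 3 gives, for predictable vectors $p_t$,

$$\mathbb E\Big(\sum_tp_t'\varepsilon_t\Big)^2\le C\,\mathbb E\sum_t\|p_t\|^2.\tag{A.1}$$

We may *stop* $p_t$ by setting it to zero once $\sum_{\tau\le t}\|p_\tau\|^2$ exceeds a given level. The stopped sequence is still predictable. Hence the sum in (A.1) is $O_P(1)$, or $o_P(1)$, whenever $\sum_t\|p_t\|^2$ is. For the same reason we may treat $\|Q\|$ as bounded by a constant.

Step 2 is invariant to nonsingular recombinations of the columns of $W$. After Lemma 3.1 we therefore replace $W$ by $WW'V$. Then $\|W\|_2\le1$ and $\|W-V\|=O_P(\eta)$. Put $\bar W=(W-V)/\|W-V\|$, with $\bar W=0$ if $W=V$. Under separation, $W$ and $\bar W$ are $\mathcal F_0$-measurable.

### A.2 Outline of the proofs

Lemma 3.1 is proved directly. Lemma A.1 is deterministic and shows that Step 2 removes $L$ exactly, however unequal its singular values are. Lemma A.2 bounds the remaining noise. These two lemmas give Theorems 3.1 and 3.2. Lemma A.3 handles the random split, and is used for Corollary 3.1 and Theorem 3.3.

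### A.3 Auxiliary lemmas

**Lemma A.1.** *Let Assumption 1 hold and fix a constant $M$. Suppose that $\hat r_1=\hat r_2=r$, $\|E\|_2\le M\omega$, $\|X_k^\circ\|\le M$ and $\|W-V\|\le M\eta$. For large $N,T$ and $\|\theta\|\le M\omega$, each cell satisfies*

$$e(\theta)=(I-P)(E-X^\circ(\theta))R,$$

*where $P$ and $R$ depend on $\theta$, and the nonzero columns of $R$ are $\iota_t-W_{[t]}\phi_t$. Uniformly on this ball:*

*(a) $\|P-P^0\|+\|R-R^0\|+(\sum_t\|\phi_t-\phi_t^0\|^2)^{1/2}=O(\eta)$.*

*(b) $\|e(\theta_1)-e(\theta_2)+M^0X^\circ(\theta_1-\theta_2)R^0\|=O(\eta)\|\theta_1-\theta_2\|$.*

*(c) $M_Z$ is within $O(\eta)$ of $M^0$ and has Lipschitz constant $O(\eta/\omega)$. At $\theta=0$, $Z$ has the same span as $\tilde Z=U+gH_1$, and $P=UH\tilde Z'$, where $\|H_1\|=O(1/s)$ and $H=(U'U)^{-1}+O(\eta)$.*

**Lemma A.2.** *Let Assumptions 1–3 hold with separated halves. Evaluate $R$ at $\theta=0$ and put $\Psi=QR'E'$. Then (a) $\langle M^0Q,E(R-R^0)\rangle=O_P(\eta)$, and (b) $\|\Psi U\|=O_P(1)$ and $\|\Psi g\|=O_P(\varrho)$.*

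Let $R^*$ be $R^0$ computed without splitting the periods. Its windows are $\{1,\dots,T\}$ in case S, so that $R^*=M_F$, and $\{t,\dots,T\}$ in case P.

**Lemma A.3.** *Let Assumptions 1(b) and 5 hold. Then, in full-sample notation:*

*(a) Assumption 1(c) holds w.p.a.1.*

*(b) If a conformable matrix $B$ is independent of the split and $\|B\|=O_P(1)$, then $(M^0-M_\Gamma)B$, $B(R^0-R^*)$ and $B(R^0-R^*)'$ have norm $o_P(1)$.*

*(c) If $K=0$, then (3.2) implies Assumption 2.*

### A.4 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** By Assumption 1(b), $Y(\beta^0+D\theta)=U_\theta SV_\theta'+\Delta$ with $\Delta=E-X^\circ(\theta)$. Here $U_\theta$ and $V_\theta$ are affine in $\theta$ with slopes $O(\kappa)$, and equal $U$ and $V$ at $\theta=0$.

Call a matrix function of $\theta$ *regular* if, in spectral norm, it is within $O(\eta)$ of a bounded target and has Lipschitz constant $O(\eta/\omega)$. Sums and products preserve regularity. So does inversion when the target has a bounded inverse. The functions $U_\theta$, $V_\theta$, $W$ and $\Delta/s$ are regular with targets $U$, $V$, $V$ and $0$. Also, $\|sS^{-1}\|_2=1$. By Assumption 1(c), the following are therefore regular:

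$$\tilde Z=Z(V_\theta'W_{(t)})^{-1}S^{-1}=U_\theta+\Delta W_{(t)}(V_\theta'W_{(t)})^{-1}S^{-1},\qquad H=(\tilde Z'U_\theta)^{-1},$$

$$P=U_\theta H\tilde Z',\qquad\hat F'=V_\theta'+S^{-1}H\tilde Z'\Delta,\qquad(\hat F'W_{[t]})^{-1}.$$

Their targets are $U$, $(U'U)^{-1}$, $P^0$, $V'$ and $(V'V_{[t]})^{-1}$, and the bounds are uniform in $t$. This proves (c).

By construction, $Y(b)=U_\theta S\hat F'+(I-P)\Delta$ and $\tilde Z'Y(b)=H^{-1}S\hat F'$. Hence

$$(Z'\Lambda_t)^{-1}Z'y_t(b)=(\hat F'W_{[t]})^{-1}\hat F'\iota_t=:\phi_t.$$

Thus $e=Y(b)R$ and $\hat F'R=0$, which gives the stated formula.

Since $\hat F$ has $r$ columns, its bounds also hold in Frobenius norm. The stacked vector $(\phi_t)$ is therefore within $O(\eta)$ of $(\phi_t^0)$, with Lipschitz constant $O(\eta/\omega)$. Moreover, $\sum_t\|\phi_t^0\|^2=O(1)$ and

$$(R^0-R)\iota_t=W_{[t]}(\phi_t-\phi_t^0)+\|W-V\|\,\bar W_{[t]}\phi_t^0.\tag{A.2}$$

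The same two Frobenius bounds thus hold for $R$. They hold for $P$ because it has rank $r$. This proves (a).

Finally, with subscripts for the values at $\theta_1$ and $\theta_2$,

$$e_1-e_2=-(I-P_1)X^\circ(\theta_1-\theta_2)R_1+(P_2-P_1)\Delta_2R_1+(I-P_2)\Delta_2(R_1-R_2).$$

Apply (a) to the first term. Apply the Lipschitz bounds and $\|\Delta_2\|_2=O(\omega)$ to the other two. This gives (b). ∎

**Proof of Lemma A.2.** The vector $q_t$ is $\mathcal F_{\tau-1}$-measurable for every $\tau$ in the window of $t$. By (A.1),

$$\sum_t\mathbb E\big(\|q_t'M^0EW_{[t]}\|^2+\|q_t'M^0E\bar W_{[t]}\|^2\big)\le C.$$

Part (a) follows from (A.2) and the Cauchy–Schwarz inequality.

For (b), let $B$ be $U$ or $g$. Since $\sum_t\|\phi_t\|^2=O_P(1)$,

$$\|\Psi B\|^2\le O_P(1)\Big(\Big\|\sum_tq_t\varepsilon_t'B\Big\|^2+\sum_t\|q_t\|^2\|B'EW_{[t]}\|^2\Big).$$

The bracket is a sum of terms $\|B'Ep\|^2$, where $p$ runs over the rows of $Q$ and the columns of the matrices $\|q_t\|W_{[t]}$. Each such $p$ is predictable and supported on $\mathcal T_c$, and the squared norms of these vectors have a bounded sum. For $B=U$, (A.1) shows that the bracket has bounded mean. For $B=g$ in case S, conditioning on $\mathcal F_0$ shows that its mean is $O(\varrho^2)$.

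It remains to treat $B=g$ in case P. Let $w$ be a column of $W_{(t)}$, and put $g_\tau=\sum_{\nu\le\tau}w_\nu\varepsilon_\nu$ and $h_\tau=\sum_{\nu\le\tau}p_\nu\varepsilon_\nu$. Because $p_\tau w_\tau=0$,

$$g_T'h_T=\sum_\tau(p_\tau g_{\tau-1}+w_\tau h_{\tau-1})'\varepsilon_\tau.$$

By Doob's inequality, the event $\max_\tau\|g_\tau\|^2\le MN$ has probability at least $1-C/M$. This event does not depend on $p$. On it we may replace $g_{\tau-1}$ by $g_{\tau-1}1\{\|g_{\tau-1}\|^2\le MN\}$.

Since $w$ is $\mathcal F_0$-measurable, applying (A.1) to each coordinate gives $\mathbb Ew_\tau^2\|h_{\tau-1}\|^2\le CN\,\mathbb Ew_\tau^2\|p\|^2$. By (A.1) again, the modified sum has second moment at most $C(M+1)N\,\mathbb E\|p\|^2$. Summing over $p$ and $w$ shows that the bracket is $O_P(N)$. ∎

**Proof of Lemma A.3.** Index the clusters by $n$, with fair signs $\sigma_n$ and submatrices $U_{(n)}$. Then $U_a'U_a=\frac12I\pm\frac12\sum_n\sigma_nU_{(n)}'U_{(n)}$. The sum has second moment at most $r\max_n\|U_{(n)}\|^2\to0$.

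Put $\tilde B=M_\Gamma B$. Since $U'\tilde B=0$, we have $U_a'\tilde B_a=\pm\frac12\sum_n\sigma_nU_{(n)}'\tilde B_{(n)}=o_P(1)$ in the same way. Hence $M^0B=M^0\tilde B=\tilde B+o_P(1)$.

Let $\chi$ be diagonal, with entries $1$ on $\mathcal T_1$, $-1$ on $\mathcal T_2$ and $0$ on the gaps. A period lies in a gap with probability $\ell_0/(\ell+\ell_0)\to0$. So $\|B(I-\chi^2)\|=o_P(1)$ for every $B$ as in (b).

The signed sum $\sum_\tau\chi_\tau v_\tau v_\tau'$ has vanishing second moment. In case P, Kolmogorov's inequality bounds all its tail sums simultaneously. Thus $V'V_{[t]}$ is half its unsplit counterpart plus $o_P(1)$, uniformly in $t$, and $V'V_{(t)}=\frac12I+o_P(1)$. This proves (a).

Write $R^*=I_0-G$, where $I_0$ selects the periods up to $T_0$ and $|G_{\tau t}|\le C\|v_\tau\|\|v_t\|$. The indicator that $\tau$ and $t$ lie in the same set is $(\chi_\tau^2\chi_t^2+\chi_\tau\chi_t)/2$. Hence, in Frobenius norm,

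$$R^0=\chi^2R^*\chi^2-\chi G\chi+o_P(1).$$

The bound on the gaps, applied to $B$ and to $BR^*$, gives $B\chi^2R^*\chi^2=BR^*+o_P(1)$. Given $B$ and the offset, the mean of $\|B\chi G\|^2$ is at most $C\|B\|^2$ times the largest block sum of $\|v_t\|^2$, which vanishes. The same arguments apply to the transposes. This proves (b).

For (c), let $\tilde F$ have $d_{max}$ columns whose span contains the row space of $\tilde L$, and put $\tilde X_k=M_\Gamma X_k^\circ$. By (b), the norm in Assumption 2 is at least $\|\tilde X_a(\theta)M_{\tilde F}\|-o_P(1)\|\theta\|$. Also,

$$\|\tilde X_a(\theta)M_{\tilde F}\|^2=\tfrac12\|\tilde X(\theta)M_{\tilde F}\|^2\pm\tfrac12\sum_{k,l}\theta_k\theta_l\operatorname{tr}(M_{\tilde F}\Sigma_{kl}),\qquad\Sigma_{kl}=\sum_n\sigma_n\tilde X_{k,(n)}'\tilde X_{l,(n)}.$$

Each trace is at most $|\operatorname{tr}\Sigma_{kl}|+\sqrt{d_{max}}\|\Sigma_{kl}\|$ in absolute value. Both terms have conditional second moment at most $C\sum_n\|\tilde X_{k,(n)}\|^2\|\tilde X_{l,(n)}\|^2=o_P(1)$. Now (3.2) gives (c). ∎

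### A.5 Proofs of main results

**Proof of Lemma 3.1.** Work within one half. Let $(\tilde\theta,\tilde L)$ be the minimizer, and put $\Xi=L-X(D\tilde\theta)-\tilde L$. Optimality gives $\|\Xi\|^2\le2|\langle\Xi,E\rangle|$. The matrix $\Xi+X^\circ(\tilde\theta)$ has rank at most $2d_{max}$, and $\langle X_k^\circ,E\rangle=O_P(1)$ by (A.1). Therefore

$$\|\Xi\|^2\le O_P(\omega)(\|\Xi\|+\|\tilde\theta\|).$$

Assumption 2 gives $c_0\|\tilde\theta\|\le\|\Xi\|$, and so $\tilde\theta=O_P(\omega)$.

Now $Y(\tilde\beta)=U_{\tilde\theta}SV_{\tilde\theta}'+\Delta$, with $\|\Delta\|_2=O_P(\omega)$ and with $U_{\tilde\theta},V_{\tilde\theta}$ within $O_P(\kappa\omega)$ of $U,V$. The $r$-th singular value of the first term is at least $c_0s$ w.p.a.1. Weyl's inequality and Assumption 1(a) give $\hat r=r$ w.p.a.1. On that event, $\|U_{\tilde\theta}SV_{\tilde\theta}'M_{\hat V}\|_2\le2\|\Delta\|_2$. Hence $\|M_{\hat V}V_{\tilde\theta}\|=O_P(\omega/s)$, and the last claim follows. ∎

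**Proof of Theorem 3.1.** The conditions of Lemma A.1 hold with arbitrarily high probability when $M$ is large. The matrix $M^0QR^{0\prime}$ has predictable columns and bounded norm, so $m^0=O_P(1)$.

Lemma A.1(a) gives $\|e(0)-M^0ER^0\|=O_P(\eta\omega)$. This proves the first expansion without separation. Under separation, the contribution of a cell to $m(0)-m^0$ is

$$\langle M^0Q,E(R-R^0)\rangle-\operatorname{tr}\big((P-P^0)\Psi'\big),$$

where $P-P^0=U(H-(U'U)^{-1})U'+UHH_1'g'$. By Lemmas A.1(c) and A.2, this is $O_P(\eta+\varrho/s)$.

By Lemma A.1(b), uniformly on the ball of radius $M\omega$,

$$m(\theta_1)-m(\theta_2)=-J(\theta_1-\theta_2)+O_P(\eta)\|\theta_1-\theta_2\|.\tag{A.3}$$

For large $M$, the starting value lies inside this ball with high probability. Hence $\hat JD=J+O_P(\eta)$. Under Assumption 4, the map $\theta\mapsto\theta+(\hat JD)^{-1}m(\theta)$ has Lipschitz constant $O_P(\eta)$. It sends $0$ to a point of norm $O_P(1+\eta\omega)=o_P(\omega)$. It is therefore a contraction of the ball into itself w.p.a.1, and the iteration converges to a root $\hat\theta$ of $m$.

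Taking $(\theta_1,\theta_2)=(\hat\theta,0)$ in (A.3) gives $\hat\theta=J^{-1}m(0)+O_P(\eta)\|m(0)\|$. Since $\eta\le\delta$, the second expansion follows. ∎

**Proof of Corollary 3.1.** Lemma A.3 gives Assumptions 1(c) and 2. It also gives $J=J^*+o_P(1)$, so that Assumption 4 follows from (3.2). Further, $\|M^0X_k^\circ R^{0\prime}-M_\Gamma X_k^\circ M_F\|=o_P(1)$, and so $m^0=m^*+o_P(1)$ by (A.1). Finally,

$$\eta\omega=\omega^2/s\le C\big(\sqrt{N/T^{\nu_G}}+\sqrt{T^{2-\nu_G}/N}\big).$$

All claims now follow from Theorem 3.1. ∎

**Proof of Theorem 3.2.** By independence, $\mathbb E\|P^0(\bar Q-\mathbb E\bar Q)\|^2\le C\max_i\|u_i\|^2\to0$. Thus $M^0Q-Q^*$ is predictable with norm $o_P(1)$, and (A.1) gives $m^0=\sum_i\psi_i+o_P(1)$. The $\psi_i$ are independent with mean zero, and

$$\sum_i\mathbb E\|\psi_i\|^4\le C\sum_{k,i}\big(\mathbb E\|\bar q_{k,i}\|^4+\|u_i\|^4\big)\to0.$$

Hence $\Omega^{-1/2}m^0\to_DN(0,I_d)$ by Lyapunov's theorem, and $\sum_i\psi_i\psi_i'=\Omega+o_P(1)$. In view of Theorem 3.1 and $\hat JD=J+o_P(1)$, it suffices to show that $\sum_i\|\hat\psi_i-\psi_i\|^2=o_P(1)$ at any $\theta=O_P(1)$.

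Fix a cell and an instrument, and let $\operatorname{dg}$ denote the vector of diagonal entries. We must compare $\operatorname{dg}(M_ZQe(\theta)')$ with $\operatorname{dg}(Q^*R^{0\prime}E')$.

First, we may set $\theta=0$. The largest row norm of $M_ZQ=Q^*+o_P(1)$ is $o_P(1)$, while $\|e(\theta)-e(0)\|=O_P(1)$. Also, $M_Z$ changes by $O_P(\eta/\omega)$, while $\|Qe(0)'\|=O_P(\omega)$. This leaves $\operatorname{dg}(M_Z\Psi(I-P)')$.

Second, we may drop $P$. Indeed, $\Psi P'=\Psi\tilde ZH'U'$ and $\|\Psi\tilde Z\|=O_P(1)$ by Lemma A.2(b). So $\|\operatorname{dg}(M_Z\Psi P')\|=O_P(\max_i\|u_i\|)$.

Third, we may replace $M_Z\Psi$ by $M^0\Psi^0$, where $\Psi^0=QR^{0\prime}E'$. To see this, define

$$n_{ji}^2=(\Psi_{ji}^0)^2+\sum_tq_{jt}^2\big(\|E_{i\cdot}W_{[t]}\|^2+\|E_{i\cdot}\bar W_{[t]}\|^2\big),\qquad n_i^2=\sum_jn_{ji}^2.$$

By (A.2), $|\Psi_{ji}-\Psi_{ji}^0|\le O_P(\eta)n_{ji}$ uniformly in $i$ and $j$. By (A.1), $\mathbb En_{ji}^2\le C\,\mathbb E\sum_tq_{jt}^2$. Hence $\|\operatorname{dg}(\Psi-\Psi^0)\|=O_P(\eta)$.

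Assumption 6(c) extends to vector-valued $p_t$, by applying it to $z'p_t$ and averaging over a standard normal vector $z$. This bounds the second moment of $\sum_j(\Psi_{ji}^0)^2$. Moreover,

$$\mathbb E\Big(\sum_t\|q_t\|^2\|E_{i\cdot}W_{[t]}\|^2\Big)^2\le C\sum_t\mathbb E\|q_t\|^2\|E_{i\cdot}W_{[t]}\|^4\le C,$$

and likewise for $\bar W$. Thus $\mathbb En_i^4\le C$. Assumption 6(c) also gives $\mathbb E\|g_{i\cdot}\|^4\le C$ for the rows of $g$.

Row $i$ of $P^0$ has norm $O(\|u_i\|)$. By Lemma A.1(c), row $i$ of $M_Z-M^0$ has norm at most $O_P(1)(\eta\|u_i\|+\|g_{i\cdot}\|/s)$, uniformly in $i$. Since $M_Z\Psi-M^0\Psi^0=(M_Z-M^0)\Psi+(I-P^0)(\Psi-\Psi^0)$, we obtain

$$\|\operatorname{dg}(M_Z\Psi-M^0\Psi^0)\|^2\le O_P(\eta^2)+O_P(1)\sum_i\Big(\eta^2\|u_i\|^2+\frac{\|g_{i\cdot}\|^2}{s^2}\Big)n_i^2=O_P\Big(\eta^2+\frac N{s^2}\Big)=o_P(1).$$

Fourth, $\|\operatorname{dg}((M^0Q-Q^*)R^{0\prime}E')\|=o_P(1)$. This follows by stopping $M^0Q-Q^*$ and applying (A.1) to each row. ∎

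**Proof of Theorem 3.3.** Drop the unit index, and write $x$, $y$ and $\varepsilon$ for the $T$-vectors of a unit.

*(a)* For $j\le T_0$, let $\pi_j$ attain the $j$-th minimum in $\mathcal I$. For $j>T_0$, put $\pi_j=0$. Let $\Pi=(\pi_1,\dots,\pi_T)$, let $B_2$ be the strictly upper triangular part of $F\Pi$, and put $B_1=A-F\Pi+B_2$. Then

$$\|B_1\|^2\le(\mathcal I+\zeta+o(1))\|A\|^2.$$

Assumption 5 gives $\|F\pi_j\|\le C\|A\iota_j\|$, and Assumption 1(a) implies $\lambda_{min}(F'F)\to\infty$. Hence $\|\Pi\|+\|B_2\|\le C\|A\|$.

Put $b=\mu/(\sqrt N\|A\|)$. Consider the null law with slope $\beta^0$, $\operatorname{Cov}(\varepsilon,\xi)=-bB_2$ and $\operatorname{Cov}(\gamma,\xi)=b\Pi$. These matrices have norm $O(N^{-1/2})$, so the law exists and belongs to the model. Under it, $w=y-(\beta^0+b)x$ satisfies

$$\operatorname{Cov}(w,\xi)=-bB_1,\qquad\operatorname{Var}(w)=I+FF'+b^2(B_1A'+AB_1'-AA').$$

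The second identity follows from $F\gamma+\varepsilon=w+bA\xi$. Under the alternative, $\operatorname{Cov}(w,\xi)=0$ and $\operatorname{Var}(w)=I+FF'$.

The pair $(\xi,w)$ is a one-to-one function of the data. Standardize it to have identity covariance under the alternative. Under the null its covariance has eigenvalues $1+\lambda_k$, with $\sum_k\lambda_k^2\le2b^2\|B_1\|^2+O(N^{-2})$. Along subsequences, therefore, $\frac N2\sum_k\lambda_k^2\to v^2\le\mu^2(\mathcal I+\zeta)$.

Under the alternative, the log likelihood ratio of the null is

$$\frac12\sum_{i,k}\Big(\frac{\lambda_kz_{ik}^2}{1+\lambda_k}-\ln(1+\lambda_k)\Big),$$

with independent standard normal $z_{ik}$. Since $\max_k|\lambda_k|\to0$, it converges to $N(-v^2/2,v^2)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the power by $\Phi(v-z_{1-\alpha})$.

*(b)* Take $K=0$ and $D=1/(\sqrt N\|A\|)$, and multiply the instrument by $D$. Let $\mathcal F_{a,t}$ be generated by $\Gamma$, the other half, and the innovations up to $t+1$ and errors up to $t$ of half $a$. Then Assumption 3(P) holds with separated halves, and $\|E\|_2=O_P(\omega)$.

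Let $\Xi$ have rows $\xi_i'$. Decomposing $\xi_i$ into its regression on $\gamma_i$ and an independent residual shows that, if $\|B\|\le C\|A\|$,

$$D\|\mathbb E(\Xi B'\mid\Gamma)\|+D\|P^0\Xi B'\|=o_P(1).\tag{A.4}$$

Also, $D^2X'X-AA'/\|A\|^2$ has trace and norm $O_P(N^{-1/2})$. Together with the eigenvalue condition on $AA'$, this gives (3.2). Lemma A.3 then gives Assumptions 1(c) and 2.

The columns of $R^0$ are orthogonal to $V$, and any two windows are nested or disjoint. It follows that $R^{0\prime}R^0$ is diagonal. Its entries on $\mathcal T$ are $1-v_t'\phi_t^0$, which tend to one uniformly.

Let $B$ be the lower triangular part of $R^{0\prime}A$, including the diagonal, and put $\bar Q=D\Xi B'$. Column $t$ of $\Xi B'$ is the conditional mean of column $t$ of $XR^0$ given the regressors up to $t$. By the autoregressive property, it is linear in the last $p$ of them.

We claim that $\|Q-\bar Q\|=o_P(1)$. After standardization, each first-stage design is an $n\times k$ standard Gaussian matrix, with $n/N\to_P1/2$ and $k\le p$. Its singular values lie within $\sqrt k+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001). Since $p+\ln T=o(N)$, they lie in $[\sqrt n/2,2\sqrt n]$ for all $t$ and both halves, w.p.a.1. Thus the error of a prediction for half $a$ is at most a constant times the error of the fit in half $3-a$.

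That error has two sources. Replacing $R^0$ by $R^W$ contributes at most $D\|X\|\|R^W-R^0\|=O_P(\eta)$. The projections of the population residuals on the regressors have total expected squared norm at most $D^2p\|R^{0\prime}A\|^2\le p/N$. This proves the claim.

Put $\mathcal I_N=\|B\|^2/\|A\|^2$. By (A.4) and the law of large numbers,

$$J=\langle B,R^{0\prime}A\rangle/\|A\|^2+o_P(1)=\mathcal I_N+o_P(1).$$

Similarly, $\Omega=\mathbb E(\|Q^*R^{0\prime}\|^2\mid\Gamma)=\mathcal I_N+o_P(1)$. The moment conditions in Assumption 6 hold by normality.

It remains to bound $\mathcal I_N$ from below. By Lemma A.3(b) we may replace $R^0$ by $R^*$. Let $\mathrm{RSS}_{t,j}=\min_\pi\sum_{\tau\ge t}(A_{\tau j}-f_\tau'\pi)^2$. Deleting an observation lowers a residual sum of squares by its squared residual divided by one minus its leverage. The leverages vanish uniformly for $t\le T_0$, so

$$(R^{*\prime}A)_{tj}^2=(1+o(1))(\mathrm{RSS}_{t,j}-\mathrm{RSS}_{t+1,j}).$$

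Sum over $j\le t\le T_0$, and use $\mathrm{RSS}_{t,j}\le\sum_{\tau>T_0}A_{\tau j}^2$ for $t>T_0$. This gives $\mathcal I_N\ge\mathcal I-\zeta-o_P(1)$. Assumptions 4 and 6 therefore hold, and Theorems 3.1 and 3.2 prove (b).

*(c)* Let $b=\pm1/T$ and take the slope $\beta^0+b$. Set $\operatorname{Cov}(\varepsilon_t,\xi_j)=b\,1\{j>t\}$ and $\operatorname{Cov}(\gamma,\xi_j)=-b$. The squares of these covariances sum to $(T+1)/(2T)<1$, so the law exists. It belongs to the model because $\|\operatorname{Cov}(\gamma,\xi)\|=T^{-1/2}$, and because each of the first $d_{max}+1$ eigenvalues of $AA'$ is of order $T^2$.

For $w=y-\beta^0x=bx+\gamma\mathbf 1+\varepsilon$,

$$\operatorname{Cov}(w_t,\xi_j)=b\,1\{j\le t\}-b+b\,1\{j>t\}=0.$$

Thus $w$ is independent of $x$, and $\operatorname{Var}(w)=I+\mathbf 1\mathbf 1'-b^2AA'$. The distribution of $(x,w)$ does not depend on the sign of $b$. ∎
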